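# A Short Proof of Sample-Efficient Multi-Task Reinforcement Learning in Bilinear Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the sample complexity of optimistic representation learning in Low-rank Multi-task Bilinear classes. The original analysis projects the estimation noise onto a low-dimensional space and then establishes feature coverage with the elliptical potential lemma. We give a short proof that uses neither step. For each task and time step, the errors of the algorithm form a matrix of low rank. Least squares controls the entries below the diagonal, and the diagonal controls sub-optimality. One application of Hadamard's inequality relates the two. The proof covers the original algorithm with its original parameters and improves its sub-optimality bound from $O(HR)$ to $O(\sqrt H R)$. With a smaller confidence radius $R$, it also removes a factor of the horizon $H$ and an additive term from the sample complexity.

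## 1 Introduction

An agent facing several related reinforcement learning (RL) problems can hope to save samples by learning what they have in common. Anonymous (n.d.), which we call the *source paper*, formalizes this for general function approximation. It considers $M$ tasks of horizon $H$. Each is a Bilinear class of dimension $d$ (Du et al., 2021), and the tasks share a representation of rank $k$. The main result, Theorem 5.3 there, states that an optimistic algorithm reaches total sub-optimality $\epsilon$ with probability $1-\delta$ after

$$\widetilde O\left(\frac{H^6M^2d\,\big(Mk+\log(N/\delta)\big)}{\epsilon^2}\right)\tag{1}$$

trajectories. Here $N$ is the product of the sizes of the hypothesis and feature classes.

This paper gives a simpler proof. It starts from the fact that a triangular matrix of rank $d$ has at most $d$ nonzero diagonal entries. A robust form of this fact follows in a few lines from Hadamard's inequality, and it supplies the whole exploration argument. No covariance matrix, matrix inverse, covering net or self-normalized bound appears. The other two ingredients, a finite-class least-squares bound and a telescoping sum, are standard, and we prove them as well.

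The source paper does not state the scale of the noise or the value of a parameter $\lambda$ in its theorem. We make both explicit and show that the theorem fails if either is unrestricted.

**Notations** We write $[n]=\{1,\dots,n\}$, and use $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. The symbol $\widetilde O$ hides logarithms of $M,H,d,k,1/\epsilon$ and of the feature norms. The source paper has such logarithms in its parameters and omits them from its final count.

**Roadmap** Sections 2–4 recall the setting, the model and the algorithm. Section 5 states the results, and Section 6 explains the argument and compares it with earlier ones. Appendix A contains the complete proof. Appendix B treats the two unstated conditions.

### 1.1 Related Work

**General function approximation** The decomposition of sub-optimality into Bellman errors is due to Jiang et al. (2017). Du et al. (2021) combine it with the elliptical potential lemma (Dani et al., 2008; Abbasi-Yadkori et al., 2011); see Foster & Rakhlin (2023) for an exposition. Bounding current errors by past squared errors is the purpose of the eluder dimension (Russo & Van Roy, 2013) and the generalized eluder coefficient (Zhong et al., 2022). Li et al. (2022) compare eluder dimension with rank, and prove their upper bound through covariance determinants. Carpentier et al. (2020) reprove the potential lemma using eigenvalue increments.

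**Multi-task bandits and RL** Hu et al. (2021) control noise in linear models by a self-normalized bound in dimension $2k$ and a net of subspaces. The source paper also relies on a low-dimensional embedding of the noise. Lu et al. (2022) pool the least-squares confidence sets of Russo & Van Roy (2013) across tasks. Our Lemma A.1 is the finite-class case of that least-squares argument and is not new.

**Determinant inequalities** Lemma A.2 combines the ideas behind two classical bounds for a real matrix $K$ with singular values $\sigma_j$. These are Weyl's $|\det(I+K)|\le\prod_j(1+\sigma_j)$ and Carleman's $|\det(I+K)|\le\exp(\operatorname{tr}K+\|K\|_F^2/2)$; see Simon (1977). Brent et al. (2014) apply Hadamard's inequality to perturbations of the identity, and Alon (2009) shows that such perturbations have high rank. We are not aware of an earlier use of Lemma A.2 in place of the potential argument.

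## 2 Preliminaries

There are $M$ episodic Markov decision processes with horizon $H$. Task $m$ has rewards $r_{m,h}\in[0,1]$ and a fixed initial state $s_{m,1}$. We denote the value of a policy $\pi$ at step $h$ by $V^\pi_{m,h}$, and an optimal policy by $\pi_m^*$.

A hypothesis $g\in\mathcal G$ specifies functions $Q_{m,h,g}$ for all tasks and steps. It determines the values $V_{m,h,g}(s)=\max_aQ_{m,h,g}(s,a)$, with $V_{m,H+1,g}=0$, and the greedy policies $\pi_{m,g}$. The goal is to find a hypothesis with small

$$\operatorname{Gap}(g)=\sum_{m=1}^M\Big(V_{m,1}^{\pi_m^*}(s_{m,1})-V_{m,1}^{\pi_{m,g}}(s_{m,1})\Big).$$

## 3 Multi-task Bilinear Class

**Definition 3.1** (Anonymous, n.d.). A *Low-rank Multi-task Bilinear class* has a hypothesis $g^*\in\mathcal G$ whose $Q$-functions are optimal in every task. It also has maps $v^*_{m,h}$, $B^*_h$ and $X^*_{m,h}$ from $\mathcal G$ to $\mathbb R^k$, $\mathbb R^{d\times k}$ and $\mathbb R^d$, respectively. With

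$$W^*_{m,h}(g)=B_h^*(g)v^*_{m,h}(g),\qquad \mu_{m,h}(g,f)=\big\langle W^*_{m,h}(g)-W^*_{m,h}(g^*),\,X^*_{m,h}(f)\big\rangle,$$

the following hold for all $m,h$ and all $f,g\in\mathcal G$.

1. Along a trajectory of $\pi_{m,g}$ in task $m$,
$$\Big|\mathbb E\big[Q_{m,h,g}(s_h,a_h)-r_{m,h}(s_h,a_h)-V_{m,h+1,g}(s_{h+1})\big]\Big|\le|\mu_{m,h}(g,g)|.\tag{2}$$
2. Draw $o=(s_h,a_h,s_{h+1})$ by following $\pi_{m,f}$ for $h-1$ steps and then a known estimation policy $\pi_{\mathrm{est},m}(f)$. A known discrepancy function $l$ satisfies
$$\mathbb E\big[l_{m,h,f}(o,g)\big]=\mu_{m,h}(g,f).\tag{3}$$

In (2) we have corrected the misprint $V_{m,h,f}$ of the source paper, in agreement with Du et al. (2021).

## 4 Representation Learning in Low-rank Multi-task Bilinear Class

The learner has classes $\mathcal V_h,\mathcal B_h,\mathcal X_h$ of candidates for $(v^*_{m,h})_m$, $B_h^*$ and $(X^*_{m,h})_m$. Their products over $h$ are $\mathcal V,\mathcal B,\mathcal X$.

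In round $\tau$ the learner selects $g^{(\tau)}$ and collects batches $\mathcal D^{(\tau)}_{m,h}$ of size $n_0$. Fix a round $t$, a step $h$ and a hypothesis $g$. For $\theta=(v,B,X,\tilde g)\in\mathcal V_h\times\mathcal B_h\times\mathcal X_h\times\mathcal G$, define three vectors indexed by $\tau<t$ and $m\in[M]$:

$$\begin{aligned}
y_{\tau,m}&=\frac1{n_0}\sum_{o\in\mathcal D^{(\tau)}_{m,h}}l_{m,h,g^{(\tau)}}(o,g),\\
\bar y_{\tau,m}&=\mu_{m,h}(g,g^{(\tau)}),\\
p^\theta_{\tau,m}&=\big\langle B(g)v_m(g)-B(\tilde g)v_m(\tilde g),\,X_m(g^{(\tau)})\big\rangle.
\end{aligned}$$

These are the observations, their conditional means, and the predictions of $\theta$. Let $\hat p=\hat p(t,h,g)$ be a prediction $p^\theta$ that minimizes $\|y-p^\theta\|$. The confidence set is

$$\mathcal G^{(t)}=\big\{g\in\mathcal G:\ \|\hat p(t,h,g)\|\le2R\ \text{ for all }h\in[H]\big\}.$$

**Algorithm 1** (Anonymous, n.d.)

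1. For $t=1,\dots,T$:
   - Choose $g^{(t)}\in\mathcal G^{(t)}$ maximizing $\sum_mV_{m,1,g}(s_{m,1})$.
   - For each $m,h$, form $\mathcal D^{(t)}_{m,h}$ from $n_0$ fresh independent trajectories, drawn as in (3) with $f=g^{(t)}$.
2. Return the greedy policies of the iterate $\hat g$ with the largest total value $\sum_mV^{\pi_{m,g}}_{m,1}(s_{m,1})$.

Ties are broken by a fixed rule, and a fixed hypothesis is used if $\mathcal G^{(t)}$ is empty. The algorithm draws $MHTn_0$ trajectories. As in the source paper, the last step compares exact policy values. Remark 5.6 gives the cost of estimating them.

## 5 Main Theory

**Assumption 5.1** (Realizability and bounded features). The classes contain the true maps, and $N=|\mathcal G||\mathcal V||\mathcal B||\mathcal X|$ is finite. There are $C_W,C_X\ge1$ such that $\|v^*_{m,h}(g)\|\le C_W$, $\|B^*_h(g)\|_F\le C_W$ and $\|X^*_{m,h}(g)\|\le C_X$ for all $m,h,g$.

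**Assumption 5.2** (Noise scale). There is $b>0$ such that, under the distribution in (3), $\mathbb E\exp\big(u(l-\mathbb El)\big)\le\exp(u^2b^2/2)$ for all $u\in\mathbb R$.

By Hoeffding's lemma, Assumption 5.2 holds when $|l|\le b$. The usual Bellman and linear mixture discrepancies have $b=H$. The radius in the source paper presupposes a scale of this kind, and we show that it is valid whenever $b^2\le2H^3$.

Throughout, $\delta\in(0,1)$, $\Lambda=\log(HTN/\delta)$ and $C=C_W^2C_X$.

**Theorem 5.3.** *Let Assumptions 5.1 and 5.2 hold. Suppose that the positive integers $T,n_0$ and the positive numbers $R,\rho$ satisfy*

$$R^2\ge\frac{4b^2\Lambda}{n_0},\qquad \rho\ge\sqrt H\,R,\qquad T\ge MHd\log\frac{MHC}{\rho}.$$

*Then $\operatorname{Gap}(\hat g)\le45\rho$ with probability at least $1-\delta$.*

Substituting the original parameters gives the main theorem of the source paper.

**Corollary 5.4.** *Let Assumptions 5.1 and 5.2 hold with $b^2\le2H^3$. For $\lambda>0$, set*

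$$T=\Big\lceil8HMd\log\Big(1+\frac{MC_X^2}{\lambda}\Big)\Big\rceil,\qquad R^2=\frac{8H^3\big(Mk\log(Mn_0C_WC_X)+\Lambda\big)}{n_0}.$$

*Then, with probability at least $1-\delta$,*

$$\operatorname{Gap}(\hat g)\le45\max\big\{\sqrt H\,R,\ HC_W^2\sqrt{M\lambda}\big\}.\tag{4}$$

*This is at most $45HR$ if $\lambda\le R^2/(MC_W^4)$, and at most $45\sqrt HR$ if $\lambda\le R^2/(HMC_W^4)$. For every $\epsilon\in(0,H]$, suitable $\lambda$ and $n_0$ make it at most $\epsilon$ with the number of trajectories in (1).*

The factor $\sqrt H$ matters here: inserting only the bound $O(HR)$ into the count $MHTn_0$ would give $H^7$ in (1). A smaller radius gives a further improvement.

**Corollary 5.5.** *Let Assumptions 5.1 and 5.2 hold with $b=O(H)$, and let $\epsilon\in(0,H]$. With suitable $T,R,n_0$, Algorithm 1 achieves $\operatorname{Gap}(\hat g)\le\epsilon$ with probability at least $1-\delta$ using $\widetilde O\big(H^5M^2d\log(N/\delta)/\epsilon^2\big)$ trajectories.*

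In this bound the shared representation helps only by allowing a small $N$.

**Remark 5.6.** To estimate the values in the last step, run each iterate for $\lceil2MH^2\log(2T/\delta)/\epsilon^2\rceil$ episodes per task. By Hoeffding's inequality, all $T$ total values are then accurate to $\epsilon/2$ with probability at least $1-\delta$, so the gap grows by at most $\epsilon$. This costs $\widetilde O(H^3M^3d\log(2/\delta)/\epsilon^2)$ trajectories. The cost is within (1) up to a factor $\log(2/\delta)$, but it can exceed the count in Corollary 5.5.

## 6 Technique Overview

For each task $m$ and step $h$, consider the $T\times T$ matrix with entries $\mu_{m,h}(g^{(t)},g^{(\tau)})$. Row $t$ records the errors of the $t$-th hypothesis under the sampling distributions of all rounds. The proof consists of three observations about these matrices.

**Least squares controls the lower triangle.** The hypothesis $g^{(t)}$ passed a test on all rounds $\tau<t$, so the entries below the diagonal have a small sum of squares. The regression class is finite, and the radius already pays for $\log N$. Markov's inequality and a union bound therefore suffice.

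**The diagonal controls sub-optimality.** By optimism and (2), $\operatorname{Gap}(g^{(t)})$ is at most the sum of the absolute values of the $t$-th diagonal entries.

**Rank controls the diagonal.** Each matrix has rank at most $d$. If its strictly lower triangle vanished, at most $d$ diagonal entries would be nonzero, and one of any $MHd+1$ rounds would be optimal. In general, a real matrix $A$ with singular values $\sigma_j$ satisfies

$$\prod_t\big(1+|A_{tt}|\big)\le\exp\Big(\frac12\sum_{\tau<t}A_{t\tau}^2\Big)\prod_j(1+2\sigma_j).\tag{5}$$

Multiplying (5) over tasks and steps produces the pooled squared error on the right and a bound on the total gap on the left.

**Comparison with earlier arguments.** The version of the source paper available to us has no appendix, so we compare with the outline in its Section 6. That outline identifies the risk bound, obtained by embedding the noise in $\mathbb R^k$, as the main technical work. The embedding is not needed here.

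We know of no other proof of the theorem. The shortest one we can assemble from the literature combines finite-class least squares with the potential argument of Du et al. (2021). That route still has to:

1. introduce a regularized covariance matrix for every round, task and step;
2. convert the confidence bounds into the corresponding ellipsoidal norms;
3. apply Cauchy–Schwarz in dual norms, and again across tasks and steps;
4. relate inverse covariances to rank-one determinant updates, and iterate over rounds;
5. bound the final determinant by a trace.

We keep an analogue of the last step. The first four are replaced by (5), which is Hadamard's inequality in a basis of singular vectors.

## 7 Conclusion

The guarantee for Low-rank Multi-task Bilinear classes follows from finite-class least squares, a telescoping sum and one determinant inequality. The argument applies to the original algorithm and sharpens its bounds. Since (5) holds for every real square matrix, it may also shorten other analyses that bound current errors by past squared errors.

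## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

N. Alon. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

Anonymous. Provably efficient multi-task reinforcement learning in large state spaces. Manuscript under double-blind review, n.d.

R. P. Brent, J. H. Osborn, and W. D. Smith. Bounds on determinants of perturbed diagonal matrices. arXiv:1401.7084, 2014.

A. Carpentier, C. Vernade, and Y. Abbasi-Yadkori. The elliptical potential lemma revisited. arXiv:2010.10182, 2020.

V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

S. S. Du, S. M. Kakade, J. D. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.

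D. J. Foster and A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

J. Hu, X. Chen, C. Jin, L. Li, and L. Wang. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

G. Li, P. Kamath, D. J. Foster, and N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.

R. Lu, A. Zhao, S. S. Du, and G. Huang. Provable general function class representation learning in multitask bandits and MDPs. *NeurIPS*, 2022.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

B. Simon. Notes on infinite determinants of Hilbert space operators. *Advances in Mathematics*, 24, 1977.

H. Zhong, W. Xiong, S. Zheng, L. Wang, Z. Wang, Z. Yang, and T. Zhang. GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962, 2022.

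## A Proofs

### A.1 Two lemmas

**Lemma A.1.** *Under the hypotheses of Theorem 5.3, with probability at least $1-\delta$ we have $\|\hat p-\bar y\|\le2R$ for all $t,h,g$.*

*Proof.* Fix $(t,h,g,\theta)$. Put $\xi=y-\bar y$, $\Delta=p^\theta-\bar y$, $\nu=b^2/n_0$ and

$$Z=\exp\Big(\frac{\langle\xi,\Delta\rangle}{2\nu}-\frac{\|\Delta\|^2}{8\nu}\Big).$$

Condition on the rounds before $\tau$. Then $g^{(\tau)}$ is determined, and so are the numbers $\Delta_{\tau,m}$. The variables $\xi_{\tau,m}$, $m\in[M]$, are independent and satisfy $\mathbb Ee^{u\xi_{\tau,m}}\le e^{u^2\nu/2}$. Taking $u=\Delta_{\tau,m}/(2\nu)$ shows that the factor of $Z$ from round $\tau$ has conditional mean at most one. Hence $\mathbb EZ\le1$.

There are at most $HT|\mathcal G|N\le\delta e^{2\Lambda}$ tuples $(t,h,g,\theta)$. By Markov's inequality and a union bound, all of them satisfy $Z\le e^{2\Lambda}$ with probability at least $1-\delta$.

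The true maps, together with $\tilde g=g^*$, predict $\bar y$. The minimizing $\theta$ therefore satisfies $\|\xi-\Delta\|\le\|\xi\|$, that is, $\langle\xi,\Delta\rangle\ge\|\Delta\|^2/2$. For this $\theta$,

$$\|\Delta\|^2\le8\nu\log Z\le16\nu\Lambda\le4R^2.\qquad\blacksquare$$

The next lemma uses Hadamard's inequality: the absolute value of a determinant is at most the product of the Euclidean norms of its columns.

**Lemma A.2.** *Every $A\in\mathbb R^{T\times T}$ satisfies (5). If moreover $A_{t\tau}=\langle w_t,x_\tau\rangle$ for vectors in $\mathbb R^d$ with $\|w_t\|\le\alpha$ and $\|x_\tau\|\le\beta$, then $\prod_j(1+2\sigma_j)\le(1+2T\alpha\beta/d)^d$.*

*Proof.* Changing the signs of rows preserves both claims, so assume $A_{tt}\ge0$. Take a singular value decomposition $Aq_j=\sigma_ju_j$, where $(q_j)$ and $(u_j)$ are orthonormal bases of $\mathbb R^T$. Let $L$ be the strictly lower triangular part of $A$, and put $c_j=\|(I-L)q_j\|$.

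The matrix $I-L+A$ is upper triangular. Hadamard's inequality, applied to the columns $(I-L+A)q_j$, gives

$$\prod_t(1+A_{tt})=\det(I-L+A)\le\prod_j(c_j+\sigma_j)\le\prod_je^{(c_j^2-1)/2}(1+2\sigma_j).$$

The last step uses $e^{(c^2-1)/2}\ge\max\{c,1/2\}$, which follows from $e^{x-1}\ge x$ and $e^{-1/2}\ge1/2$. Since $L$ has zero diagonal,

$$\sum_j(c_j^2-1)=\|I-L\|_F^2-T=\|L\|_F^2.$$

This proves (5).

For the second claim, write $A=WX^\top$, where $W$ and $X$ have rows $w_t$ and $x_\tau$. By Cauchy–Schwarz,

$$\sum_j\sigma_j=\sum_j\langle W^\top u_j,X^\top q_j\rangle\le\|W\|_F\|X\|_F\le T\alpha\beta.$$

At most $d$ singular values are nonzero, so the arithmetic–geometric mean inequality gives the claim. $\blacksquare$

### A.2 Proof of Theorem 5.3

Work on the event of Lemma A.1, and define

$$A^{m,h}_{t\tau}=\frac{\mu_{m,h}(g^{(t)},g^{(\tau)})}{4\rho},\qquad t,\tau\in[T].$$

*The lower triangle.* For $g=g^*$ we have $\bar y=0$, so $g^*\in\mathcal G^{(t)}$ in every round. For $g=g^{(t)}$ we have $\|\bar y\|\le\|\hat p\|+2R\le4R$. Squaring and summing over $t$ and $h$ gives

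$$\sum_{m,h}\ \sum_{1\le\tau<t\le T}\big(A^{m,h}_{t\tau}\big)^2\le\frac{THR^2}{\rho^2}\le T.\tag{6}$$

*The diagonal.* Fix $t$ and write $g=g^{(t)}$. The last step of the algorithm gives $\operatorname{Gap}(\hat g)\le\operatorname{Gap}(g)$. Since $g^*\in\mathcal G^{(t)}$, the total value predicted by $g$ is at least the optimal total value. Therefore

$$\begin{aligned}
\operatorname{Gap}(\hat g)&\le\sum_m\Big(V_{m,1,g}(s_{m,1})-V^{\pi_{m,g}}_{m,1}(s_{m,1})\Big)\\
&=\sum_{m,h}\mathbb E_{\pi_{m,g}}\big[Q_{m,h,g}(s_h,a_h)-r_{m,h}(s_h,a_h)-V_{m,h+1,g}(s_{h+1})\big]\\
&\le4\rho\sum_{m,h}\big|A^{m,h}_{tt}\big|.
\end{aligned}\tag{7}$$

The sum over $h$ telescopes because $Q_{m,h,g}(s_h,a_h)=V_{m,h,g}(s_h)$ under the greedy policy. The last inequality is (2).

*The rank.* Each $A^{m,h}$ satisfies the hypothesis of Lemma A.2 with $\alpha=C_W^2/(2\rho)$ and $\beta=C_X$. Using (7) with $1+\sum_ix_i\le\prod_i(1+x_i)$ for $x_i\ge0$, and then Lemma A.2 and (6), we get

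$$\Big(1+\frac{\operatorname{Gap}(\hat g)}{4\rho}\Big)^T\le\prod_{m,h}\prod_t\big(1+|A^{m,h}_{tt}|\big)\le e^{T/2}\Big(1+\frac{TC}{d\rho}\Big)^{MHd}.$$

Put $z=T/(MHd)$. The hypothesis on $T$ says that $MHC/\rho\le e^z$, so

$$1+\frac{TC}{d\rho}\le1+ze^z\le(1+z)e^z\le e^{2z}.$$

Thus $(1+\operatorname{Gap}(\hat g)/(4\rho))^T\le e^{5T/2}$, and $\operatorname{Gap}(\hat g)\le4(e^{5/2}-1)\rho<45\rho$. $\blacksquare$

### A.3 Proofs of the corollaries

*Proof of Corollary 5.4.* We have $R^2\ge8H^3\Lambda/n_0\ge4b^2\Lambda/n_0$. Let $\rho$ be the maximum in (4). Then

$$MHC/\rho\le\sqrt{MC_X^2/\lambda}\le1+MC_X^2/\lambda,$$

so Theorem 5.3 gives (4). The two special cases follow by substitution.

For the count, put $\gamma=8\cdot45^2H^4/\epsilon^2$ and choose

$$\lambda=\frac{\epsilon^2}{45^2H^2MC_W^4},\qquad n_0=\Big\lceil2\gamma\big(Mk\log(2\gamma M^2kC_WC_X)+\Lambda\big)\Big\rceil.$$

The inequality $\log n_0\le\log(2\gamma Mk)+n_0/(2\gamma Mk)$ gives $\gamma\big(Mk\log(Mn_0C_WC_X)+\Lambda\big)\le n_0$, which is $45\sqrt HR\le\epsilon$. With our choice of $\lambda$, the right side of (4) is therefore at most $\epsilon$. Finally, $T=\widetilde O(MHd)$ and $n_0=\widetilde O\big(H^4(Mk+\log(N/\delta))/\epsilon^2\big)$, so $MHTn_0$ is bounded by (1). $\blacksquare$

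*Proof of Corollary 5.5.* Apply Theorem 5.3 with

$$\rho=\frac\epsilon{45},\qquad R=\frac{\rho}{\sqrt H},\qquad T=\Big\lceil MHd\log\frac{MHC}\rho\Big\rceil,\qquad n_0=\Big\lceil\frac{4Hb^2\Lambda}{\rho^2}\Big\rceil.$$

Then $MHTn_0$ has the stated size. $\blacksquare$

## B The Two Unstated Conditions

The following example shows that the bound $O(HR)$, with the parameters of Corollary 5.4, needs some restriction on $\lambda$ and some restriction on the noise.

Take $M=H=1$ and two actions with rewards $3/4$ and $1/4$. The terminal state $s'$ is uniform on $\{-1,1\}$. Let $g^*,g_1,g_2$ have $Q$-values $(3/4,1/4)$, $(0,1)$ and $(0,1/4)$. Use singleton feature classes with $B^*=1$ and $v^*(g)=X^*(g)=\mathbf 1\{g=g_1\}$, padded with zeros to any dimensions $k\le d$. For odd $n_0$ and $K\ge0$, set

$$l_f(o,g)=W^*(g)X^*(f)+Ks'\,\mathbf 1\{g=g^*\}.$$

Definition 3.1 and Assumption 5.1 hold. Both $g_1$ and $g_2$ have gap $1/2$, and the first round selects $g_1$. Also $R\to0$ as $n_0\to\infty$, whether $\lambda$ is fixed or polynomially small in $n_0$.

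**The parameter $\lambda$.** Take $K=0$ and $\lambda$ so large that $T=1$. The output has gap $1/2$ for every $n_0$.

**The noise scale.** Take $K=n_0$, with $n_0$ large enough that $2R<1$. With probability $1/2$, the first batch gives $y\le-1$ for $g^*$. The fitted predictions for $g^*,g_1,g_2$ are then $-1,1,0$, so only $g_2$ remains in the confidence set. Since $X^*(g_2)=0$, later batches do not change these fits. The output therefore has gap $1/2$ with probability at least $1/2$.
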